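\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\title{Replica symmetry breaking in the traveling salesman problem\\
for partially symmetric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the directed traveling salesman problem has a glass phase for the random distances $d_{i,j}=R_{ij}+\lambda R_{ji}$, with independent uniform $R_{ij}$ and any fixed $0<\lambda<1$. At every sufficiently low positive temperature, the overlap of two tours has thermal fluctuations that survive as the number of cities grows. At zero temperature, with probability as close to one as desired, adding a single city changes a positive fraction of the links of the optimal tour. In the same sense, any prescribed number of macroscopically different tours exceed the optimum by only a bounded number of typical steps. At $\lambda=0$ the nearly optimal tour is known to be essentially unique. The point where the assignment problem changes regime is therefore also a phase boundary for the traveling salesman.
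\end{abstract}

The traveling salesman problem (TSP) and the assignment problem (AP) minimize the same function, $\sum_{i=1}^N d_{i,\sigma(i)}$, for a matrix of distances between $N$ cities. In the AP, $\sigma$ is any permutation without fixed points, and the minimum can be found in polynomial time. In the TSP, $\sigma$ must be a single cycle, and the problem is NP-hard. It was suggested long ago \cite{KT} that this difficulty should be visible in random instances as the landscape of a spin glass, with many distant valleys of almost equal depth.

Esteve and Falceto \cite{EF,EF2} found that the relation between the two problems is controlled by the correlation of $d_{i,j}$ with $d_{j,i}$. When it is negative or zero, the optimal assignment has few cycles and resembles a tour. When it is positive, their simulations show a number of $2$-cycles proportional to $N$. They hoped that this transition would help to explain why the TSP is difficult.

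Here we determine what happens to the TSP itself on the positive side. We show that it is a glass for every correlation strictly between independence and full symmetry, and that the cause is the exclusion of $2$-cycles.

The two limiting cases have been studied extensively, and no glass has been found in either. For symmetric matrices the replica symmetric solution \cite{MP,KM} agrees with simulations \cite{PM}, and W\"astlund proved that it gives the correct optimal length \cite{W1,W2}. For independent uniform entries, Karp showed that the optimal tour exceeds the optimal assignment by a factor $1+o(1)$ \cite{Karp}. Aldous proved that every assignment within such a factor agrees with the optimal one at all but $o(N)$ cities \cite{Aldous,note}. Thus all nearly optimal tours lie in one valley. A recent preprint gives an exact algorithm with polynomial expected time for that case \cite{DA}. For the AP with independent entries, the free energy is replica symmetric at all temperatures \cite{Shkrob}. We know of no earlier proof of replica symmetry breaking for a random TSP.

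We use the ensemble of \cite{EF},
\begin{equation}\label{model}
d_{i,j}=R_{ij}+\lambda R_{ji},\qquad i\ne j,
\end{equation}
where the $R_{ij}$ are independent and uniform on $[0,1]$. Throughout, $\lambda\in(0,1)$ is fixed. The natural unit of length is $N^{-1/2}$, so we put $\ell_{ij}=\sqrt N\,d_{i,j}$. A typical step of a good tour then has length of order one.

A \emph{tour} is a directed Hamiltonian cycle on the set $V$ of cities. Its length in these units is $L(x)$, and $x^*$ is the optimal tour, which is almost surely unique. A \emph{link} is an unordered pair of cities. For tours, paths or arbitrary sets of links, $D(x,y)$ is half the number of links that belong to exactly one of $x$ and $y$. Orientation is ignored, so reversing a tour does not count as a change. The \emph{overlap} $Q=1-D/N$ of two tours is the fraction of links that they share.

The Gibbs measure gives a tour the weight $e^{-\beta L(x)}$; this is the low temperature scaling of \cite{VM}. Brackets $\langle\cdot\rangle$ average over one or two independent samples from it. The symbols $\Prob$ and $\E$ refer to the matrix, together with any other randomness that is mentioned.

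\begin{theorem}[Replica symmetry breaking]\label{rsb}
There are positive constants $A,\delta,c,C,N_0$ and $\beta_0\ge 2A/\delta$, depending only on $\lambda\in(0,1)$, with the following property. For all $N\ge N_0$ and $\beta_0\le\beta<\infty$, with probability at least $c/\beta$, both
\[
\langle\one\{Q\ge1-A/\beta\}\rangle\ge\tfrac1{25}
\qquad\text{and}\qquad
\langle\one\{Q\le1-\delta\}\rangle\ge\tfrac1{25}
\]
hold. Moreover,
\begin{equation}\label{var}
\frac c\beta\le\E\big\langle(Q-\langle Q\rangle)^2\big\rangle\le\frac C\beta .
\end{equation}
\end{theorem}

The variance in (\ref{var}) is taken within a single instance. In a replica symmetric phase it would tend to zero as $N\to\infty$. The next two results concern the ground state.

\begin{theorem}[Chaos]\label{chaos}
For every $\lambda\in(0,1)$ and $\eta>0$ there is $\delta>0$ such that the following holds for large $N$. Fix a city $v$. Let $g$ be any set of links chosen from the distances among the other $N-1$ cities, possibly with independent randomness. Then
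\[
\Prob\big(D(x^*,g)\le\delta N\big)\le\eta .
\]
\end{theorem}

For example, $g$ may be the optimal tour of the other cities, or the optimal tour after the distances to and from $v$ are drawn afresh. There is no restriction on the work spent in choosing $g$.

\begin{theorem}[Many valleys]\label{valleys}
For every $\lambda\in(0,1)$, $\eta>0$ and integer $r$ there are $K,\delta>0$ such that, for large $N$ and with probability at least $1-\eta$, there exist tours $x_1,\dots,x_r$ with
\[
L(x_i)\le L(x^*)+K,\qquad D(x_i,x_j)\ge\delta N\quad(i\ne j).
\]
\end{theorem}

The relative excess length here is $O(1/N)$. At $\lambda=0$, by \cite{Karp,Aldous}, even a relative excess $o(1)$ does not allow two such tours.

The mechanism is as follows. Two tours differ along a graph with no dangling ends. The graph of short links is sparse, so a small subgraph of this kind has almost no branch points. But suppose that a link is short in both directions. The AP could use it as a $2$-cycle, whereas a tour has to choose a direction, and changing that choice creates a branch point. We show that such changes make up a fixed proportion of all thermal fluctuations. Macroscopic differences are therefore unavoidable.

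The idea that hard constraints make excitations branch, and so produce a glass, comes from the cavity analyses of multi-index matching \cite{MMR} and locked constraints \cite{ZM}. Our estimate of thermal fluctuations is related to the isolation lemma \cite{MVV} and to Talagrand's low temperature use of integration by parts \cite{Tal}. The proof below assumes no cavity equation and uses none of these results.

\medskip

We first fix some conventions. Positive constants $C,c$ depend only on $\lambda$ and may change from line to line. Always $\beta\ge1$, and \emph{the meaning of ``large $N$'' never depends on $\beta$}. The letter $S$ denotes a subset of $V$ omitting at most four cities, and $S-j$ means $S\setminus\{j\}$.

Let $Z_S$ be the total weight of the tours of $S$. Let $Z_S(p,q)$ be the total weight of the Hamiltonian paths of $S$ from $p$ to $q$. The corresponding free energies are
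\[
F_S=-\beta^{-1}\log Z_S,\qquad F_S(p,q)=-\beta^{-1}\log Z_S(p,q).
\]

Different links carry independent vectors $z=(\ell_{ij},\ell_{ji})$. Each is uniform, with density $\rho/N$ and $\rho=(1-\lambda^2)^{-1}$, on a parallelogram $\Pi$ that satisfies
\[
\Gamma\cap[0,\sqrt N]^2\subset\Pi\subset\Gamma\cap[0,2\sqrt N]^2,
\qquad \Gamma=\{(a,b):a\ge\lambda b,\ b\ge\lambda a\}.
\]
The \emph{size} of the link is $|z|=\max(\ell_{ij},\ell_{ji})$, so both of its lengths are at least $\lambda|z|$. A link is \emph{$t$-short} if $|z|\le t$, and its ends are then \emph{$t$-neighbors}. Nearest neighbors are also defined by size. We have
\begin{equation}\label{short}
\Prob(|z|\le t)=\frac{t^2}{(1+\lambda)N}\qquad(0\le t\le\sqrt N).
\end{equation}
On the whole range $t\le2\sqrt N$ this probability lies between $t^2/(8N)$ and $t^2/N$, and the density of $|z|$ is at most $2t/N$.

\begin{lemma}\label{energy}
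For the Gibbs measure on tours of $S$, $\E\langle L\rangle\le CN$.
\end{lemma}

\begin{proof}
The mean length decreases with $\beta$, so take $\beta=1$. Write $Z(\beta)$ for the partition function. By Jensen's inequality,
\[
\tfrac12\langle L\rangle\le\log\langle e^{L/2}\rangle\le\log Z(1/2)+L_{\min}.
\]
The links of a tour are independent and $\E e^{-\ell_{ij}/2}\le4/(\lambda N)$. Hence $\E Z(1/2)\le(4/\lambda)^N$ and $\E\log Z(1/2)\le CN$.

To bound $L_{\min}$, always move to the nearest unvisited city. Each step inspects only new links, so a step with $m$ candidates has mean length at most $C\sqrt{N/m}$. The closing step is at most $2\sqrt N$. The sum is at most $CN$.
\end{proof}

A link has three possible \emph{states} in a tour: unused, or used in one of the two directions. Given two tours, let $H$ be the graph of the links whose states differ. Let $h$ be its number of edges, and $h_K$ the number of those that are not $K$-short. Thus $h_0=h\ge2D$.

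\begin{lemma}\label{onelink}
The following hold in $S$ for large $N$.
\begin{enumerate}
\item[(a)] For distinct $i,j$ and $0<t\le2\sqrt N$, $\ \Prob\big(F_S(j,i)\le F_S-t\big)\le Ct^{-3}$.
\item[(b)] For $K\ge0$, $\ \E\langle h_K\rangle\le CN/\big(\beta(1+K)^2\big)$.
\item[(c)] Fix a city $v$, and let $s>0$ and $K\ge2s/\lambda$. With probability at least $1-C/K$, the tours that use a link of size greater than $K$ at $v$ have total weight at most $e^{-\beta s}Z_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a link $ij$ and regard its lengths $(a,b)$ as real variables. The Gibbs probabilities of its three states are proportional to
\[
1,\qquad A_1e^{-\beta a},\qquad A_2e^{-\beta b},
\]
where $A_1,A_2$ depend only on the other links. Let $u(a,b)$ be the probability that the link is used. It decreases in both arguments.

For $t\le\sqrt N$, count only the contribution to $L$ of links with $t/2\le|z|\le t$. Lemma \ref{energy} gives
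\[
CN\ge\binom{|S|}2\,\frac{\lambda t}2\,\Prob(t/2\le|z|\le t)\;\E u(t,t).
\]
By (\ref{short}) and monotonicity,
\begin{equation}\label{tail}
\E u(t,t)\le Ct^{-3}\qquad(0<t\le2\sqrt N).
\end{equation}

(a) We have $A_1=Z_S(j,i)/Z^0$, where $Z^0\le Z_S$ is the weight of the tours avoiding the link. The event in question implies $A_1e^{-\beta t}\ge1$, and hence $u(t,t)\ge1/2$. Apply (\ref{tail}).

(b) Let $m_1,m_2$ be the probabilities of the two directions. The link belongs to $H$ with probability at most $2m_1(1-m_1)+2m_2(1-m_2)$, and
\begin{equation}\label{parts}
m_1(1-m_1)=-\beta^{-1}\partial_am_1,\qquad m_2(1-m_2)=-\beta^{-1}\partial_bm_2 .
\end{equation}
On $\Pi\cap\{|z|>K\}$ both $a$ and $b$ are at least $t_b=\lambda\max(K,b)$. For fixed $b$, the integral of $m_1(1-m_1)$ over $a$ in this region is therefore at most $m_1(t_b,b)/\beta\le u(t_b,t_b)/\beta$. The other term is symmetric. So the link contributes to $\E\langle h_K\rangle$ at most
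\[
\frac{4\rho}{\beta N}\int_0^\infty\min(1,Ct_b^{-3})\,db\le\frac{C}{\beta N(1+K)^2}.
\]
Sum over the links.

(c) The formula for $u$ gives $\min\big(1,e^{\beta s}u(a,b)\big)\le2u(a-s,b-s)$. If $|z|>K$, then $a-s$ and $b-s$ are at least $\lambda|z|/2$. The event in (c) can fail only if the sum of $e^{\beta s}u$ over such links at $v$ exceeds one. By (\ref{tail}), this has probability at most
\[
2N\int_K^{\infty}C(\lambda t/2)^{-3}\,\frac{2t}N\,dt\le\frac CK. \qedhere
\]
\end{proof}

The next step is to show that prescribing the two ends of a Hamiltonian path changes the free energy by only a bounded amount. This is where we deal with the global constraint that a tour is a single cycle.

\begin{lemma}\label{tight}
For every $\eta>0$ there is $K$ such that the following holds for large $N$. Let $S$ omit at most two cities, and fix distinct $i,j\in S$. With probability at least $1-\eta$,
\[
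F_{S-j}\le F_S+K\qquad\text{and}\qquad |F_S(j,i)-F_S|\le K .
\]
\end{lemma}

\begin{proof}
Let $t$ be a large constant, and fix a city $k$ in $S'=S$ or $S'=S-j$. With probability at least $1-C/t$, there are distinct $t$-neighbors $p,q$ of $k$ such that
\begin{equation}\label{pair}
F_{S'-k}(p,q)\le F_{S'}+\log(2t^6).
\end{equation}
Indeed, by Lemma \ref{onelink}(c) with $s=1$, the tours whose two links at $k$ are $t$-short carry at least half of $Z_{S'}$. By Markov's inequality, $k$ has at most $t^3$ $t$-neighbors with probability at least $1-1/t$. Finally, the tours containing $q\to k\to p$ have weight at most $Z_{S'-k}(p,q)$.

First take $S'=S$ and $k=j$. The links at $j$ are independent of those in $S-j$. By Lemma \ref{onelink}(a), the expected number of pairs of $t$-neighbors $p,q$ of $j$ with $F_{S-j}(p,q)\le F_{S-j}-t^2$ is at most $t^4\cdot Ct^{-6}$. Thus, with probability at least $1-C/t$,
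\begin{equation}\label{delete}
F_{S-j}\le F_S+t^2+\log(2t^6).
\end{equation}

Next take $S'=S-j$ and $k=i$, and put $U=S-i-j$. For $q\in U$, let $I_q$ consist of the $\lceil t^{-5}N\rceil$ cities $p\ne q$ with the smallest values of $F_U(p,q)$. These sets are independent of the links at $i$. The expected number of pairs of $t$-neighbors $p,q$ of $i$ with $p\in I_q$ is therefore at most
\[
N\cdot2t^{-5}N\cdot(t^2/N)^2=2/t .
\]
So, with probability at least $1-C/t$, we can select a pair satisfying (\ref{pair}) with $p\notin I_q$. Every $p'\in I_q$ then satisfies $F_U(p',q)\le F_U(p,q)$.

The selection has not used the links at $j$. Hence $j$ has a $t^3$-neighbor $p'\in I_q$ with conditional probability at least $1-e^{-t/8}$. The paths that begin with $j\to p'$ and end with $q\to i$ give
\[
F_S(j,i)\le t^3+t+F_{S-j}+\log(2t^6).
\]
Together with (\ref{delete}), this bounds $F_S(j,i)-F_S$ from above. The lower bound is Lemma \ref{onelink}(a).
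\end{proof}

We now come to the two sides of the branching argument. Call a city a \emph{branch point} of two tours if it has degree at least three in $H$, and let $B$ be the number of branch points. By Lemma \ref{onelink}(b), the mean size of $H$ is at most of order $N/\beta$. On that scale, nearby tours have a negligible number of branch points.

\begin{lemma}\label{few}
For every $\epsilon>0$ there is $\delta>0$ such that, for tours of $V$ and large $N$,
\[
\E\big\langle B\,\one\{D\le\delta N\}\big\rangle\le\epsilon N/\beta .
\]
\end{lemma}

\begin{proof}
If a city has different successors in the two tours, then its links to both successors belong to $H$. The same holds for predecessors. So no city has degree one in $H$. If $n$ is the number of cities of positive degree, then
\[
n\le h,\qquad B\le2(h-n).
\]
Also $B\le4D$, because every branch point is an end of a link used by only one of the tours.

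Fix $\theta>0$ and $K\ge1$, and let $G_K$ be the graph of $K$-short links. Call it \emph{sparse} if every set of $s\le\delta_1N$ cities spans at most $(1+\theta)s$ of its edges. For small $\delta_1$, the union bound shows that this fails with probability at most
\[
\sum_{1\le s\le\delta_1N}\Big(\frac{eN}s\Big)^s\Big(\frac{eK^2s}{2N}\Big)^{(1+\theta)s}
=\sum_{1\le s\le\delta_1N}\Big[C_{K,\theta}\Big(\frac sN\Big)^{\theta}\Big]^s .
\]
Choose $\delta_1$ so that also $C_{K,\theta}\delta_1^\theta\le1/2$. The sum then tends to zero by dominated convergence.

If $G_K$ is sparse and $h\le\delta_1N$, then $h-h_K\le(1+\theta)n$, so $B\le2\theta h+2h_K$. If $h>\delta_1N$ and $D\le\delta N$, then $B\le4\delta h/\delta_1$. In all cases $B\le2h$. Consequently
\begin{equation}\label{split}
B\,\one\{D\le\delta N\}\le\Big(2\theta+\frac{4\delta}{\delta_1}\Big)h+2h_K+2(h-h_K)\,\one\{G_K\text{ not sparse}\}.
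\end{equation}

To bound the last term, condition on one link being $K$-short and on the lengths of all the others. This determines $G_K$ and leaves $z$ uniform on $\Gamma\cap[0,K]^2$, a set of area $(1-\lambda)K^2$. By (\ref{parts}), the conditional probability that the link belongs to $H$ is at most $4/((1-\lambda)K\beta)$. So the last term has mean at most
\[
\frac C\beta\,\E\big[e(G_K)\,\one\{G_K\text{ not sparse}\}\big]=\frac{o(N)}\beta ,
\]
by Cauchy--Schwarz, since the number of edges $e(G_K)$ has second moment $O(N^2)$.

The other terms of (\ref{split}) are bounded by Lemma \ref{onelink}(b). Choose $\theta$ small and $K$ large, then $\delta_1$ as above, and finally $\delta$ small.
\end{proof}

In the other direction, we produce branch points at a rate of order $1/\beta$ per city. Fix a city $v$. A \emph{frame} is a sequence $\omega=(w,p,q,p',q')$ of five distinct cities other than $v$. There are $\mathcal N=(N-1)\cdots(N-5)$ frames. Given a frame, put $W=V-v-w$, and distinguish the tours that contain one of two segments:
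\begin{equation}\label{types}
\text{type 1:}\quad q\to v\to w\to p,\qquad\qquad
\text{type 2:}\quad q'\to w\to v\to p'.
\end{equation}
Let $\pi_1,\pi_2$ be their Gibbs probabilities. Conditionally on its type, the rest of the tour is a Hamiltonian path of $W$, from $p$ to $q$ or from $p'$ to $q'$. This path has the corresponding Gibbs law $\mu_{pq}$ or $\mu_{p'q'}$, which depends only on the links inside $W$.

For two tours of different types, $v$ is a branch point, since the three links $vq$, $vp'$ and $vw$ all change state.

\begin{lemma}\label{frame}
For every $\eta>0$ there is $\gamma>0$ such that the following holds for large $N$ and all $\tau\in(0,1]$. There are disjoint events $\mathcal E_\omega$, one for each frame, such that
\[
\pi_1\ge\tfrac13,\qquad\pi_2\ge\tfrac13e^{-\beta\tau}\qquad\text{on }\mathcal E_\omega ,
\]
and such that every $[0,1]$-valued function $\phi$ of the links inside $W$ satisfies
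\begin{equation}\label{framebound}
\E[\phi\,\one_{\mathcal E_\omega}]\ge\frac{\gamma\tau}{\mathcal N}\,(\E\phi-\eta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\min(2,\lambda^{-1/2})$, so that $1<\kappa<1/\lambda$. We shall choose $K$ large depending on $\eta$, then $M\ge K$ large depending on $K$ and $\eta$. Put $M'=14M/\lambda$.

Call the five links in (\ref{types}) \emph{special}, and the other links at $v$ or $w$ \emph{ordinary}. Say that the ten special lengths are \emph{admissible} if
\begin{align*}
\ell_{vw},\ \ell_{wv}&\in[M,\,M+1],\\
\ell_{qv},\ \ell_{wp},\ \ell_{q'w}&\in[2M,\,2M+1],\\
\ell_{vp'}&\in[2M-2K-4,\ 2M+2K+4],\\
\ell_{vq},\ \ell_{pw},\ \ell_{wq'},\ \ell_{p'v}&\in[2\kappa M,\ 2\kappa M+1].
\end{align*}
The last line contains the directions opposite to those in (\ref{types}). For large $M$ and then large $N$, all admissible values lie in $\Pi$, make the special links $M'$-short, and are at least $M$.

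Let $\mathcal G_\omega$ be the following event, which concerns only the non-special links:
\begin{enumerate}
\item[(i)] $|F_W(p,q)-F_W(p',q')|\le2K$;
\item[(ii)] for every admissible choice of the special lengths, the tours of neither type have total weight at most that of the tours of type 1.
\end{enumerate}
Let $\Prob'$ be the law of the non-special links conditioned on all ordinary links having size greater than $M'$. We claim that
\begin{equation}\label{good}
\Prob'(\mathcal G_\omega)\ge1-\eta .
\end{equation}

To prove this, start from an unconditioned matrix, with partition function $Z=Z_V$, and choose the frame as follows. Let $w,q,p'$ be the three nearest neighbors of $v$, in that order. Let $p,q'$ be the two nearest neighbors of $w$ outside $\{v,q,p'\}$. With probability at least $1-\eta/2$, the following all hold:
\begin{enumerate}
\item[(A)] the five special links are $K$-short;
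\item[(B)] $|F_W(p,q)-F_W|\le K$, $\ |F_W(p',q')-F_W|\le K$ and $F_W\le F_V+2K$;
\item[(C)] the tours using a link of size greater than $M'$ at $v$ or $w$ have total weight at most $2e^{-7\beta M}Z$.
\end{enumerate}
Property (A) follows from (\ref{short}). For (B), the choice of $w$ is independent of the links inside $V-v$. Given $w$, the rest of the frame is independent of the links inside $W$. So Lemma \ref{tight} applies to $V$, $V-v$ and $W$ as if these cities were fixed.

For (C), apply Lemma \ref{onelink}(c) with $s=7M$ and threshold $M'$. It fails at $v$ with probability at most $C/M'$. By symmetry, the expected number of $K$-neighbors of $v$ at which it fails equals $\E[\deg_{G_K}(v)\,\one\{\text{it fails at }v\}]$. By Cauchy--Schwarz this is at most $CK^2/\sqrt{M'}$, which is small for large $M$.

Now redraw every $M'$-short ordinary link independently, from its law conditioned on size greater than $M'$. The expected number of redrawn links is at most $2M'^2$. Each new size is below $2M'/\lambda$ with probability $O(1/N)$. Hence, with probability $1-o(1)$, both lengths of every redrawn link increase by at least $M'\ge7M$.

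Assume this and (A)--(C), and give the special links any admissible lengths. No length has decreased. The tours using a redrawn link now have total weight at most $e^{-7\beta M}Z$. By (C), those using an unchanged ordinary link have total weight at most $2e^{-7\beta M}Z$.

Any other tour of neither type uses only special links at $v$ and $w$. There are two possibilities. If it avoids $vw$, it uses the other four special links, whose lengths add up to at least $8M-2K-4$. If it uses $vw$, it also uses two other special links, at least one of them against the direction in (\ref{types}). These three lengths add up to at least $(3+2\kappa)M-2K-4$. In either case the same links originally contributed at most $4K$. Since $3+2\kappa\le7$, the tours of neither type have total weight at most
\[
4Z\exp\big(-\beta[(3+2\kappa)M-6K-4]\big).
\]
By (B), the tours of type 1 have weight at least
\[
\exp\big(-\beta[5M+3+F_W(p,q)]\big)\ge Z\exp\big(-\beta[5M+3K+3]\big).
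\]
This is the larger quantity once $2(\kappa-1)M\ge9K+9$. So (ii) holds after the redrawing, and (i) follows from (B).

The event that (A) holds and the chosen frame is $\omega$ is determined by the $M'$-short links at $v$ and $w$ and their lengths. Conditionally on that event, the non-special links therefore have law $\Prob'$ after the redrawing. By symmetry, $\Prob'(\mathcal G_\omega)$ is the same for every frame. This proves (\ref{good}).

Finally, let $\Delta$ be the free energy of type 2 minus that of type 1:
\[
\Delta=\ell_{q'w}+\ell_{wv}+\ell_{vp'}+F_W(p',q')-\ell_{qv}-\ell_{vw}-\ell_{wp}-F_W(p,q).
\]
Define $\mathcal E_\omega$ by four requirements: all ordinary links have size greater than $M'$, the event $\mathcal G_\omega$ holds, the special lengths are admissible, and $0\le\Delta\le\tau$. On this event $\pi_2=e^{-\beta\Delta}\pi_1\le\pi_1$, so (ii) gives the stated bounds on $\pi_1$ and $\pi_2$.

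The events are disjoint because the frame can be read from the matrix. Each of $v,w$ has exactly three $M'$-neighbors, $w$ is the nearest to $v$, and the other cities are distinguished by which direction of their link is shorter.

Suppose that (i) holds and that the nine special lengths other than $\ell_{vp'}$ lie in their unit intervals. Then $0\le\Delta\le\tau$ confines $\ell_{vp'}$ to an interval of length $\tau$ inside its admissible range. Integrating over the special lengths gives
\[
\E[\phi\,\one_{\mathcal E_\omega}]\ge\Big(\frac\rho N\Big)^5\tau\Big(1-\frac{M'^2}N\Big)^{2N}\E'[\phi\,\one_{\mathcal G_\omega}].
\]
The links inside $W$ have their original law under $\Prob'$. So (\ref{good}) gives (\ref{framebound}), with $\gamma=e^{-3M'^2}/2$.
\end{proof}

Lemmas \ref{few} and \ref{frame} are compatible only if the two types of tour are far apart. This is the central fact behind all three theorems.

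\begin{proposition}
For every $\eta>0$ there is $\delta>0$ such that the following holds for large $N$. Let $W$ have $N-2$ cities, and fix four distinct cities $p,q,p',q'\in W$. If $y,y'$ are drawn independently from $\mu_{pq}$ and $\mu_{p'q'}$, then
\[
\Prob\big(D(y,y')\le\delta N\big)\le\eta .
\]
\end{proposition}

\begin{proof}
Take $\gamma$ from Lemma \ref{frame} with $\eta/2$, and put $\tau=1/\beta$. Then $\pi_1\pi_2\ge1/(9e)>1/25$ on $\mathcal E_\omega$. Choose $\delta$ so that Lemma \ref{few} holds with $\epsilon=\gamma\eta/50$ and with $2\delta$ in place of $\delta$.

Let $\phi_\omega$ be the probability of $D(y,y')\le\delta N$ given the links inside $W$. Its mean $\E\phi$ is the same for all frames. Completing $y,y'$ to tours of types 1 and 2 increases their distance by two and makes $v$ a branch point. By symmetry among the cities,
\[
\frac\epsilon\beta
\ge\E\big\langle\one\{v\text{ is a branch point},\ D\le2\delta N\}\big\rangle
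\ge\frac1{25}\sum_\omega\E[\phi_\omega\one_{\mathcal E_\omega}]
\ge\frac\gamma{25\beta}\Big(\E\phi-\frac\eta2\Big).
\]
The factor $1/\beta$ cancels, and $\E\phi\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rsb}]
Use Lemma \ref{frame} with $\eta=1/8$. Let $\psi$ be the mean distance between two independent samples from $\mu_{pq}$, given the links inside $W$. Take $\tau=1$ and $\phi=\one\{\psi>AN/(2\beta)\}$. Both replicas have type 1 with probability at least $1/9$ on $\mathcal E_\omega$. Lemma \ref{onelink}(b) therefore gives
\[
\frac{CN}\beta\ge\E\langle D\rangle\ge\frac19\cdot\frac{AN}{2\beta}\,\gamma\Big[\Prob\Big(\psi>\frac{AN}{2\beta}\Big)-\frac18\Big].
\]
Fix $A$ so large that the probability on the right is at most $1/4$.

Take $\delta$ from the Proposition with $\eta=1/8$. By Markov's inequality, the links inside $W$ have both of the following properties with probability at least $1/2$:
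\[
(\mu_{pq}\otimes\mu_{pq})(D\le AN/\beta)\ge\tfrac12,\qquad
(\mu_{pq}\otimes\mu_{p'q'})(D>\delta N)\ge\tfrac12 .
\]
Let $\phi_\omega$ be the indicator of this event, and apply Lemma \ref{frame} again, now with $\tau=1/\beta$. With probability at least $3\gamma/(8\beta)$, some frame has both $\mathcal E_\omega$ and $\phi_\omega=1$. In that case
\[
\langle\one\{D\le AN/\beta\}\rangle\ge\pi_1^2/2\ge\tfrac1{18},\qquad
\langle\one\{D>\delta N\}\rangle\ge\pi_1\pi_2\ge\tfrac1{25}.
\]
This is the first assertion.

For $\beta\ge\beta_0=\max(1,2A/\delta)$, the two ranges of $Q$ are at least $\delta/2$ apart. The thermal variance on this event is then at least $(\delta/50)^2$, which gives the lower bound in (\ref{var}). The upper bound follows from $\langle(1-Q)^2\rangle\le\langle D\rangle/N$ and Lemma \ref{onelink}(b).
\end{proof}

We turn to zero temperature. The lengths have a joint density, so optimal tours and paths are almost surely unique. All our estimates are uniform in $\beta$, and we may let $\beta\to\infty$ at fixed $N$. Lemmas \ref{energy} and \ref{tight} then hold for optimal lengths, and the Proposition holds for optimal paths. Since optimal paths do not depend on the unit of length, the last statement applies to any sufficiently large number of cities. We use it for $U=V-v$, and write $y_{pq}$ for the shortest Hamiltonian path of $U$ from $p$ to $q$.

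\begin{proof}[Proof of Theorem \ref{chaos}]
Given $\eta_1>0$, choose $\delta_1$ so that $\Prob(D(y_{pq},y_{p'q'})\le\delta_1N)\le\eta_1$ for four distinct cities and large $N$. Put
\[
\mathcal T=\{(p,q):D(y_{pq},g)\le\delta_1N/2\}.
\]
By the triangle inequality, any two members of $\mathcal T$ have paths at distance at most $\delta_1N$. At most $4N^3$ ordered pairs of members share a city. Hence $\E|\mathcal T|^2\le\eta_1N^4+4N^3$.

The optimal tour consists of $q\to v\to p$ and $y_{pq}$, for some $p,q$. By Lemma \ref{energy} and symmetry, $p$ and $q$ are both $t$-neighbors of $v$ with probability at least $1-C/t$. If $D(x^*,g)\le\delta_1N/3$ and $N$ is large, then $(p,q)\in\mathcal T$. The set $\mathcal T$ is independent of the links at $v$, so
\[
\Prob\big(D(x^*,g)\le\delta_1N/3\big)\le\frac Ct+\frac{t^4}{N^2}\,\E|\mathcal T|
\le\frac Ct+t^4\sqrt{\eta_1+4/N}.
\]
Choose $t$ large and then $\eta_1$ small.
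\end{proof}

\begin{proof}[Proof of Theorem \ref{valleys}]
Let $p_1,q_1,\dots,p_r,q_r$ be the $2r$ nearest neighbors of $v$. Their identities are independent of the links inside $U$, and their links to $v$ have sizes bounded in probability. Let $x_i$ consist of $q_i\to v\to p_i$ and $y_{p_iq_i}$. Lemma \ref{tight}, applied to $U$ and to $V$, shows that $L(x_i)-L(x^*)$ is bounded in probability. The Proposition and a union bound over the pairs $i<j$ give the required separation.
\end{proof}

Theorem \ref{chaos} also restricts the algorithms that can find the optimum. Polynomials of low degree are a standard model of stable computation \cite{GJW}, and here they fail at every sublinear degree.

\begin{corollary}
Fix $\lambda\in(0,1)$, and let $\chi$ be the vector of zeros and ones that marks the links of $x^*$. Let $f$ be a vector of polynomials in the distances, of degree $k=o(N)$, with $\E\|f\|^2=O(N)$. Then $\Prob(\|f-\chi\|^2\le\epsilon_NN)\to0$ for every sequence $\epsilon_N\to0$.
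\end{corollary}

\begin{proof}
Let $f_v$ be the conditional expectation of $f$ given the links inside $V-v$. In the orthogonal (Efron--Stein) decomposition of $f$ with respect to the independent links, each component involves at most $2k$ cities. The difference $f-f_v$ is the sum of the components that involve $v$. So some $v$ has
\[
\E\|f-f_v\|^2\le\frac{2k}N\,\E\|f\|^2=o(N).
\]
Let $g$ be the set of links on which $f_v\ge1/2$. Then
\[
D(x^*,g)\le2\|\chi-f_v\|^2\le4\|\chi-f\|^2+4\|f-f_v\|^2 .
\]
Theorem \ref{chaos} bounds the upper limit of the probability in question by an arbitrary $\eta>0$.
\end{proof}

To summarize, the TSP in the ensemble (\ref{model}) breaks replica symmetry at low temperature for every $0<\lambda<1$. Its optimal tour is one of many distant tours of almost equal length, and a single new city is enough to rearrange it macroscopically. The construction in Lemma \ref{frame} shows the role of each hypothesis. It needs $\lambda>0$, so that a link can be short in both directions at a non-negligible rate. It needs $\lambda<1$, so that the two directions can have different lengths. It also needs the $2$-cycle $v\to w\to v$ to be forbidden, for otherwise that cycle would beat both types of tour. The dimers that Esteve and Falceto observed in the AP are thus the source of frustration in the TSP.

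Several questions remain. We have not treated $\lambda<0$ or $\lambda=1$, and we have not located a critical temperature. The fraction $\delta$ in Theorems \ref{chaos} and \ref{valleys} depends on $\eta$, so we have not proved a gap in the overlap distribution. It is natural to conjecture a frozen phase like that proposed in \cite{MMR}. Finally, the Corollary excludes only one class of algorithms. Whether these instances can be solved exactly in polynomial time, with high probability, is open.

\begin{thebibliography}{99}
\bibitem{note} Aldous calls this property asymptotic essential uniqueness and states it for exponential entries. Only the density at zero matters for the short distances involved. The comparison with $\lambda=0$ is not used in our proofs.
\end{thebibliography}

\end{document}
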